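# Lower bounds for preconditioned primal-dual methods in total variation image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much preconditioning can accelerate primal-dual methods for total variation restoration of an image with $N$ pixels. The methods considered combine proximal dual steps with arbitrary linear operations that do not depend on the data, and they stay at a solution when started there. They include the split Bregman method and allow fast Poisson solvers, linear multigrid, momentum and parameter schedules. We prove that, in the worst case over images and starting points, every such method with pointwise dual steps needs $\Omega(N/\log^3N)$ iterations to reduce the error by a factor of three. This holds for isotropic and anisotropic total variation, in denoising and for every invertible normalized blur of fixed radius. For anisotropic denoising the bound is sharp up to the logarithm, since the restarted method without preconditioning needs $O(N)$ iterations. With a fixed data-independent preconditioner, bounded adaptive relaxation or extrapolation still needs $\Omega(N^{1/3}/\log N)$ iterations. The proofs encode the parity function in the flat regions of an image.

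**Keywords:** primal-dual method; preconditioning; total variation; lower complexity bound; polynomial method

## 1 Introduction

This paper concerns the restoration model

$$\min_x\ \frac12\|Ax-b\|^2+\lambda\sum_g |(Bx)_g|, \tag{1}$$

where $x$ is a periodic $n\times n$ image, $n\ge3$, $N=n^2$, and $\lambda>0$. The operator $B$ takes forward differences along the edges of the pixel grid. The index $g$ runs over *groups* of edges, and $|\cdot|$ is the Euclidean norm. A group is a single edge in the anisotropic model, and the two forward edges of a pixel in the isotropic model.

Throughout, $A$ is an *invertible normalized blur of radius $r$*: it is invertible, $\|A\|\le1$, its rows sum to one, and $A_{ij}=0$ when the pixels $i,j$ are at $\ell^\infty$ distance greater than $r$. The case $A=I$ is the denoising model of [1]. The saddle-point form of (1) is

$$\min_x\max_{v\in C}L(x,v):=\frac12\|Ax-b\|^2+\langle Bx,v\rangle,\qquad C=\{v:|v_g|\le\lambda\ \text{for all }g\}. \tag{2}$$

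Chambolle and Pock [2] proved an $O(1/t)$ rate for a primal-dual method for (2), and He and Yuan [3] interpreted it as a proximal point method. Zhang and Zhu [4] placed a matrix $P$ in the primal step. For problem (2), their frame reads

$$\begin{cases}\tilde v_k=\operatorname{proj}_C(v_k+\gamma Bx_k),\\ \tilde x_k=(A^TA+P/\tau)^{-1}\big(A^Tb+Px_k/\tau-B^T(2\tilde v_k-v_k)\big),\\ u_{k+1}=u_k-\rho(u_k-\tilde u_k),\qquad u=(v,x).\end{cases} \tag{3}$$

They showed that suitable matrices $P$ give the split Bregman method [5], Bregman operator splitting and the split inexact Uzawa method [6]. Their rate is $O(1/t)$ for every admissible $P$. They left the choice of $P$ to the application and posed the adaptive choice of $\rho$ as a problem.

There are reasons to expect much from these choices. For the Poisson equation, a good preconditioner gives a linear rate that is independent of the grid. For total variation, Bredies and Sun [7] showed how to use classical linear preconditioners, and Jacobs, Léger, Li, and Osher [8] obtained grid-independent sublinear rates with a Poisson solver. Linear rates are also known. Liang, Fadili, and Peyré [9] proved local linear convergence, while Nishihara, Jegelka, and Jordan [10] and Hinder [11] gave linear rates with polynomial dependence on the size for related graph problems. It is natural to ask whether some preconditioner gives a grid-independent linear rate for (1), or at least a better power of $N$.

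The lower bounds that we know do not decide this. Those of Woodworth and Srebro [12] and Ouyang and Xu [13] use functions or matrices that are hidden from the method, whereas $A$ and $B$ in (1) are known. The bound of Arjevani and Shamir [14] for oblivious methods uses quadratics with an unknown Hessian. The time that information needs to cross the image gives only $\Omega(\sqrt N)$, and gives nothing once a Poisson solver is allowed.

We obtain the following results.

* Every oblivious method with pointwise dual steps, as defined in Section 2, needs $\Omega(N/\log^3N)$ iterations to reduce the error by a factor of three. The class includes (3) with arbitrary prescribed sequences $P_k,\gamma_k,\tau_k,\rho_k$. Dual steps on blocks of $\mu$ groups lower this bound by a factor $\mu$ (Theorem 1).
* For the anisotropic model, (3) with $P=I$ and restarts needs $O(\|A^{-1}\|N\log(1/\varepsilon))$ iterations to reduce the error by a factor $\varepsilon$ (Theorem 2). So for anisotropic denoising, data-independent preconditioning with pointwise dual steps saves at most a factor $O(\log^3N)$ in the worst-case time to reduce the error by three.
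* For a fixed data-independent $P$, bounded relaxation or extrapolation coefficients chosen with full knowledge of the solution still require $\Omega(N^{1/3}/\log N)$ iterations (Theorem 3).
* For anisotropic denoising, with a fixed admissible $P$ and any $\rho_k\in(0,2)$, halving the distance to the solution in the metric of [4] takes $\Omega(N)$ iterations, even if $P$ depends on the image (Theorem 4).

All lower bounds are worst-case over the image and the starting point. The hard starting points are close to a solution. Thus the results limit every rate that is uniform over starting points, including local rates, but they make no claim about the particular start $v_0=0$.

Near a nondegenerate solution, $t$ iterations produce a polynomial of degree $t$ in the indicators of the flat edges, whatever linear operations are used. The solution depends on whether two flat regions are connected, and we make this event the parity of nearly $N$ bits. That parity is orthogonal to all polynomials of lower degree is the basis of the polynomial method of Minsky and Papert [15] and Beals et al. [16]. Counting by rotating wires around a cylinder is also a known device; see Hansen, Miltersen, and Vinay [17]. The closest result on grid connectivity that we know is the quantum query bound $\Omega(n^{2-\varepsilon})$ of Ambainis et al. [18]. We give a direct construction that loses only logarithms.

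Section 2 defines the class of methods, and Section 3 constructs the hard problems. Sections 4 and 5 treat prescribed and adaptive parameters. Section 6 applies the results to existing methods, and Section 7 concludes.

## 2 Oblivious frame

Let $x^*$ be the unique solution of (1). A point $v^*\in C$ is a dual solution if and only if

$$A^T(Ax^*-b)+B^Tv^*=0,\qquad Bx^*\in N_C(v^*), \tag{4}$$

where $N_C$ is the normal cone. Conversely, any pair satisfying (4) is a saddle point. For $v\in C$, put

$$x(v)=(A^TA)^{-1}(A^Tb-B^Tv),\qquad D(v)=L(x(v),v)=\min_xL(x,v).$$

We measure the error of $v$ by $\Delta(v)=\sqrt{2(D(v^*)-D(v))}$. Adding and subtracting $L(x^*,v)$ gives

$$\Delta(v)^2=\|A(x(v)-x^*)\|^2+2\langle Bx^*,v^*-v\rangle\ge\|A(x(v)-x^*)\|^2. \tag{5}$$

A method receives $b$ and $v_0\in C$. If it needs a primal starting point, it uses $x_0=x(v_0)$. A *dual step* from $(\hat v,\hat x)$, with a symmetric positive definite matrix $R$, computes

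$$y=\arg\max_{v\in C}\ \langle B\hat x,v\rangle-\frac12\|v-\hat v\|_R^2. \tag{6}$$

The step has *block size* $\mu$ if $R$ is block diagonal for some partition of the groups into sets of at most $\mu$ groups. It is *pointwise* if $\mu=1$. The first line of (3) is the case $R=I/\gamma$.

**Definition 1** An *oblivious method* with $t$ iterations and block size $\mu$ performs, in each iteration, any finite number of dual steps of block size $\mu$, and finally returns $x_t$. It satisfies the following conditions.

(i) Each $(\hat v,\hat x)$ is a linear function of $b$, $v_0$ and the results of the dual steps in earlier iterations. The output $x_t$ is a linear function of $b$, $v_0$ and the results of all dual steps.

(ii) These linear functions and the matrices $R$ do not depend on $b$ or $v_0$.

(iii) If $v_0$ is a dual solution, then every $(\hat v,\hat x)$ equals $(v_0,x^*)$, and $x_t=x^*$.

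The linear maps may be dense, may change at every step, and may depend on $n,A,\lambda,t$ in any way. We assume no stepsize condition, stability or bound on memory. Under (iii), a method started at a dual solution gets $y=v_0$ from every dual step, by (4).

Below, a function of $z\in\{-1,1\}^m$ is identified with its multilinear polynomial, and $\mathbb E$ is the average over $z$. A function of $\mu$ bits has degree at most $\mu$. If $\chi$ is a product of distinct bits, then

$$\mathbb E[\chi h]=0\quad\text{whenever }\deg h<\deg\chi. \tag{7}$$

## 3 Construction of hard problems

### 3.1 Parity in a planar grid

Consider a subgraph of the rectangular grid with $w$ columns and $h$ rows of vertices, $w,h\ge2$. Each of its edges is either permanent or labelled by a condition $z_j=1$ or $z_j=-1$. A labelled edge is present only when its condition holds.

We call this graph a *switch on $m$ bits* if one corner, the *pole*, is always connected to exactly one of its two neighboring corners: to one when $z_1\cdots z_m=1$, and to the other when $z_1\cdots z_m=-1$. Negating a bit exchanges the roles of these two corners.

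Let $M(w,h)$ be the largest possible $m$. This function is symmetric, and $M(2,2)\ge1$. It is nondecreasing in each argument, because a row or column can be inserted by subdividing edges.

**Lemma 1** *For every integer $p\ge1$,*

$$M\big(p(w+1)+3,\ 4h+2p+4\big)\ge p\,M(w,h). \tag{8}$$

*Proof* Take a $w\times h$ switch on $M(w,h)$ bits with its pole at the southwest corner. For $1\le j\le p$ and $1\le i\le4$, place a copy $(j,i)$ on

$$[(j-1)w,\ jw-1]\times[(i-1)(h+1),\ i(h+1)-2].$$

The four copies with the same $j$ use the same bits, and different $j$ use disjoint sets of bits. Write $\sigma_j=0$ if these copies connect their pole $SW(j,i)$ to the southeast corner $SE(j,i)$. Write $\sigma_j=1$ if they connect it to the northwest corner $NW(j,i)$.

Add the following permanent paths.

(a) For $j<p$, join $SE(j,i)$ to $SW(j+1,i)$ by one edge.

(b) For $i\le3$, join $NW(j,i)$ to $SE(j,i+1)$ through the free row between the two copies.

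(c) From $NW(j,4)$, go up to row $4h+2+j$, left to column $-1-j$, down to row $-j$, right to column $jw-1$, and up to $SE(j,1)$.

(d) Through column $-1$, join $SW(1,1)$ to $SW(1,2)$, and join $SW(1,3)$ to $SW(1,4)$.

The paths (c) are nested and surround the paths (d). No added path meets another path or a copy except at its stated endpoints.

By (a)–(c), the copies form four disjoint tracks, and stage $j$ moves track $i$ to position $i+\sigma_j$ modulo $4$. The paths (d) pair the tracks as $\{1,2\},\{3,4\}$. After stage $p$, the pairing is therefore $\{1,2\},\{3,4\}$ if $\sum_j\sigma_j$ is even, and $\{2,3\},\{4,1\}$ if it is odd. Hence $SE(p,2)$ is connected to exactly one of $SE(p,1)$ and $SE(p,3)$, according to the parity of all the bits.

It remains to lead these three vertices to corners.

* From $SE(p,1)$, go right to column $pw$, down to row $-p-1$, and left to column $-p-1$.
* From $SE(p,2)$, go right to column $pw+1$ and down to row $-p-1$.
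* From $SE(p,3)$, go right to column $pw+1$ and up to row $4h+2+p$.

These paths create no further intersections. We obtain a switch on $[-p-1,pw+1]\times[-p-1,4h+2+p]$ with its pole at the southeast corner. □

**Lemma 2** *There is $c_0>0$ such that $M(W,W)\ge c_0W^2/\log^3W$ for all integers $W\ge2$.*

*Proof* Let $\theta=5/8$ and

$$e(W)=M(W,\lceil W^\theta\rceil)\,W^{-1-\theta}\log^3W.$$

For large $W$, choose

$$h=\lfloor0.249W^\theta\rfloor,\qquad w=\lceil h^\theta\rceil,\qquad p=\lfloor(W-3)/(w+1)\rfloor.$$

Since $p=O(W^{39/64})=o(W^\theta)$, we have $4h+2p+4\le W^\theta$. Also $ph^{1+\theta}=(0.249+o(1))W^{1+\theta}$ and $\log h\le\theta\log W$. By (8) and the symmetry of $M$,

$$e(W)\ge(0.249\,\theta^{-3}-o(1))\,e(h).$$

As $0.249\,\theta^{-3}>1.01$, we get $e(W)\ge e(h)$ for all large $W$, where $2\le h<W$. By induction, $\inf e>0$.

Now apply (8) once more, with $h=\lfloor W/5\rfloor$ and with $w,p$ given by the same formulas. For large $W$, this gives $M(W,W)\ge ph^{1+\theta}e(h)/\log^3h$, and $ph^{1+\theta}=(1/5+o(1))W^2$. Small $W$ are covered by decreasing $c_0$. □

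### 3.2 From switches to images

Let $s$ be even and at least a large constant $s_0(r)$. A *tile* is an $s\times s$ square of pixels, divided into $2\times2$ *cells*. We declare some cells *open*, as follows.

Take a switch of size $\ell\times\ell$, where $\ell=\lfloor s/2000\rfloor$, on

$$m=M(\ell,\ell)\ge c_1s^2/\log^3s \tag{9}$$

bits. Orient it so that its southwest and southeast corners are connected exactly when the product of the bits is $-1$. Draw it in the middle of the tile, magnified by four: a vertex becomes one cell, and an edge becomes the three cells between its endpoints. All these cells are open, except that the middle cell of a labelled edge is open only when the edge is present. The drawing is less than $s/250$ pixels wide.

To its left and right, put two congruent rectangles of open cells. Separate each from the drawing by one column of cells, and make them as large as possible without using the outermost cells of the tile. Open one cell in each separating column, so as to join the left rectangle to the southwest corner and the right rectangle to the southeast corner. No other cell is open.

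The *core* of a rectangle is the rectangle without its outermost layer of pixels.

Place $d$ disjoint tiles in the image, each with its own $m$ bits. Let $z$ collect all bits, and let $\chi_i$ be the product of the bits of tile $i$. Define $\phi_i$ to be $1$ at the pixels whose $r$-neighborhood lies in the left core of tile $i$, to be $-1$ at the corresponding pixels of the right core, and to be $0$ elsewhere. For $s_0(r)$ large enough,

$$\langle\phi_i,\mathbf 1\rangle=0,\qquad 0.99s^2\le\omega^2:=\|\phi_i\|^2\le s^2. \tag{10}$$

Put $\phi=\sum_i\phi_i$, and define $J:\mathbb R^N\to\mathbb R^d$ by $(Jy)_i=\langle\phi_i,y\rangle/\omega$. Then $\|J\|=1$, and neither $\phi$ nor $J$ depends on $z$.

Fix a coloring of the pixels by $1,2,3$ in which neighbors have different colors. Let the image $X=X(z)$ be $0$ on open cells and equal to the color elsewhere. Call a group, and each of its edges, *flat* if $(BX)_g=0$. Let $Z=Z(z)$ be the coordinate projector onto the flat edges, and let

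$$S=\{x:ZBx=0\}.$$

Thus $S$ consists of the images that are constant on each component of the graph of flat edges. Define $q=q(z)\in S$ by requiring $Aq$ to be the orthogonal projection of $\phi$ onto $AS$.

**Lemma 3** *Whether a given group is flat depends on at most one bit. Moreover, with $\chi=(\chi_1,\dots,\chi_d)$,*

$$\Big\|JAq-\frac\omega2(\mathbf 1+\chi)\Big\|\le0.1s\sqrt d. \tag{11}$$

*Proof* A group is flat exactly when all its pixels lie in open cells. These pixels lie in cells at mutual $\ell^\infty$ distance at most one, whereas cells that depend on a bit are at distance at least two. This proves the first assertion.

Each core is connected by flat edges. If two open cells share a side, their lower left pixels are joined by two flat edges, in both models. Conversely, a flat edge stays within one open cell or joins two open cells that share a side. So the cores of tile $i$ lie in the same flat component exactly when $\chi_i=-1$, and their components stay inside the tile.

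If $\chi_i=-1$, every $x\in S$ takes one value on both cores. Then $Ax$ takes this value on the support of $\phi_i$, so $\phi_i\perp AS$ by (10). Hence $Aq$ is also the projection of

$$\psi=\sum_{i:\chi_i=1}\phi_i.$$

In each tile with $\chi_i=1$, let $q'$ be $1$ on the component of the left core and $-1$ on that of the right core. Let $q'=0$ elsewhere. Then $q'\in S$, and $Aq'=\psi$ on the support of $\psi$. Therefore

$$\|Aq-\psi\|^2\le\|Aq'-\psi\|^2=\|Aq'\|^2-\|\psi\|^2\le\sum_{i:\chi_i=1}(s^2-\omega^2)\le0.01s^2d.$$

Since $J\psi=\frac\omega2(\mathbf 1+\chi)$, inequality (11) follows. □

### 3.3 Data and linearization

The vector $A^T(\phi-Aq)$ is orthogonal to $S$, so it sums to zero on each flat component, including the single pixels. Hence there is a flow $f$, supported on a spanning forest of the flat edges, with

$$B^Tf=A^T(\phi-Aq).$$

If $d=1$, the forest has fewer than $s^2$ edges, and $|f_e|\le\|B^Tf\|_1\le s\|B^Tf\|\le s^2$. Thus

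$$\|f\|\le s^3\qquad(d=1). \tag{12}$$

For an edge vector $a$, let $\nu(a)_g=\lambda a_g/|a_g|$ if $a_g\ne0$, and $\nu(a)_g=0$ otherwise. For small $\delta>0$, define a reference problem by

$$x^\circ=X/\delta,\qquad v^\circ=\nu(BX),\qquad b^\circ=Ax^\circ+A^{-T}B^Tv^\circ.$$

By (4), $(v^\circ,x^\circ)$ is a solution for the data $b^\circ$. The hard problem and its starting point are

$$x^*=x^\circ+\delta q,\qquad v_0=\nu(Bx^*),\qquad v^*=v_0+\delta f,\qquad b=Ax^*+A^{-T}B^Tv^*. \tag{13}$$

For small $\delta$, the vector $Bx^*$ vanishes exactly on the flat groups, and $|v_g^*|<\lambda$ there. So $(v^*,x^*)$ satisfies (4) for the data $b$.

On the other groups, $Bx^*$ has the direction of $BX+\delta^2Bq$. It follows that

$$v_0=v^\circ+O(\delta^2),\qquad b=b^\circ+\delta\phi+O(\delta^2),\qquad x(v_0)=x^\circ+\delta A^{-1}\phi. \tag{14}$$

The first-order terms in (14) do not depend on $z$. Finally, $\langle Bx^*,f\rangle=0$, so (5) gives

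$$\Delta(v_0)=\|A(x(v_0)-x^*)\|=\delta\|\phi-Aq\|\le\delta s\sqrt d. \tag{15}$$

In these and later expansions, $\delta\to0$ with the grid and the method fixed.

**Lemma 4** *Let $(\hat v,\hat x)=(v^\circ,x^\circ)+\delta(a,a')$. Uniformly for $(a,a')$ in a bounded set, the result of (6) satisfies*

$$y=v^\circ+\delta(ZRZ)^+(Ra+Ba')+O(\delta^2), \tag{16}$$

*where $^+$ denotes the pseudoinverse. If $R$ has block size $\mu$, the entries of $(ZRZ)^+$ have degree at most $\mu$ in $z$.*

*Proof* The map (6) is Lipschitz and sends $(v^\circ,x^\circ)$ to $v^\circ$. So $y=v^\circ+\delta y'$ with $y'$ bounded. The optimality condition is

$$\eta:=Bx^\circ+\delta(Ba'+Ra-Ry')\in N_C(y).$$

On a group that is not flat, $\eta_g=(BX)_g/\delta+O(\delta)\ne0$. Hence $y_g=\lambda\eta_g/|\eta_g|=v_g^\circ+O(\delta^2)$, that is, $(I-Z)y'=O(\delta)$.

On a flat group, $y_g=O(\delta)$ is an interior point, so $\eta_g=0$. Hence

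$$ZRZy'=Z(Ra+Ba')+O(\delta).$$

Since $ZRZ$ is positive definite on the range of $Z$, we obtain (16).

The matrix $(ZRZ)^+$ is block diagonal, and by Lemma 3 each block depends on at most $\mu$ bits. □

## 4 Convergence rate with prescribed parameters

We can now prove the main result.

**Theorem 1** *There is $c=c(r)>0$ with the following property. Consider the isotropic or anisotropic model (1), with any $\lambda>0$ and any invertible normalized blur of radius $r$. For every oblivious method with $t\ge1$ iterations and block size $\mu$, where*

$$t\mu\le\frac{cN}{\log^3N},$$

*there are data $b$, a starting point $v_0\in C$ and a dual solution $v^*$ such that*

$$\|A(x_t-x^*)\|>\frac13\Delta(v_0)=\frac13\|A(x(v_0)-x^*)\| \tag{17}$$

*and*

$$\|A(x_t-x^*)\|>\frac{c\,\|v_0-v^*\|}{t\mu\log^3(2t\mu)}. \tag{18}$$

*Proof* Let $s$ be the smallest even integer at least $s_0(r)$ with $c_1s^2/\log^3s>t\mu$. Then

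$$s^2\le c_2(r)\,t\mu\log^3(2t\mu),$$

so $s\le n$ if $c$ is small enough. Use one tile. By (9), it has $m>t\mu$ bits.

Compare the run on (13) with the run on $(b^\circ,v^\circ)$. By condition (iii), every dual step of the second run starts from $(v^\circ,x^\circ)$ and returns $v^\circ$, and its output is $x^\circ$.

We claim that every dual step in iteration $k$ of the first run returns

$$v^\circ+\delta\dot y(z)+O(\delta^2),\qquad\deg\dot y\le k\mu.$$

Indeed, the first-order terms of the inputs have degree zero by (14). The linear maps in (i) do not depend on $z$, so they do not raise the degree. By Lemma 4, a dual step raises it by at most $\mu$. The claim follows by induction, and so

$$x_t=x^\circ+\delta\dot x(z)+O(\delta^2),\qquad\deg\dot x\le t\mu<m.$$

By (7),

$$\mathbb E\Big[\chi\Big(\frac\omega2(1+\chi)-JA\dot x\Big)\Big]=\frac\omega2.$$

So the inner parenthesis has absolute value at least $\omega/2$ for some $z$. For this $z$, (10) and (11) give

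$$\|A(\dot x-q)\|\ge\frac\omega2-0.1s\ge0.39s.$$

Since $x_t-x^*=\delta(\dot x-q)+O(\delta^2)$, we have $\|A(x_t-x^*)\|>\delta s/3$ for small $\delta$. Now (17) follows from (15).

By (12), $\|v_0-v^*\|\le\delta s^3$. The bound on $s^2$ then gives (18), after decreasing $c$ if necessary. □

Next, we show that the order in Theorem 1 is attained without preconditioning, up to the logarithm. The argument combines an error bound of the type used in [10] with restarted averaging as in [19]. We include it so that both bounds refer to the same error.

**Lemma 5** *In the anisotropic model, every $v\in C$ has a dual solution $v^*$ with $\|v-v^*\|\le\frac N2\Delta(v)$.*

*Proof* Let $v^*$ be the dual solution nearest to $v$, and regard $a=v^*-v$ as a flow. Suppose that it contains a directed cycle. Subtracting a small multiple of the cycle from $v^*$ preserves $B^Tv^*$ and moves each affected coordinate toward $v$. Since $D$ depends only on $B^Tv$, this gives a nearer dual solution, which is impossible.

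So $a$ is a sum of simple source-to-sink paths of total weight $\frac12\|B^Ta\|_1$. Each path has fewer than $N$ edges. Hence

$$\|a\|\le\frac{\sqrt N}2\|B^Ta\|_1\le\frac N2\|B^Ta\|.$$

Finally, $B^Ta=A^TA(x(v)-x^*)$ has norm at most $\Delta(v)$ by (5). □

**Theorem 2** *Consider the anisotropic model, and let $\alpha=\|A^{-1}\|$. Run (3) from $(v_0,x(v_0))$ for $T=\lceil24\alpha N\rceil$ iterations with*

$$P=I,\qquad\rho=1,\qquad\gamma=\frac N{6\alpha},\qquad\tau=\frac1{9\gamma}.$$

*For every $b$ and $v_0\in C$, the average $\bar v=\frac1T\sum_{k=1}^Tv_k$ satisfies $\Delta(\bar v)^2\le\frac12\Delta(v_0)^2$. Consequently, for $0<\varepsilon\le1/2$, restarting from $\bar v$ gives an oblivious method of block size one that reaches*

$$\|A(x_t-x^*)\|\le\varepsilon\Delta(v_0)$$

*in $t=O(\alpha N\log(1/\varepsilon))$ iterations.*

*Proof* As in [3, 4], the prediction step of (3) satisfies

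$$Q(u_k-\tilde u_k)\in F(\tilde u_k),\qquad Q=\begin{pmatrix}I/\gamma&B\\B^T&P/\tau\end{pmatrix},\quad F(u)=\begin{pmatrix}N_C(v)-Bx\\A^T(Ax-b)+B^Tv\end{pmatrix}. \tag{19}$$

Since $\|B\|^2\le8$, our parameters give $0\preceq Q\preceq2\operatorname{diag}(I/\gamma,I/\tau)$. For every $u=(v,x)$ with $v\in C$, convexity and (19) yield

$$L(x_{k+1},v)-L(x,v_{k+1})\le(u_{k+1}-u)^TQ(u_k-u_{k+1})\le\frac12\|u_k-u\|_Q^2-\frac12\|u_{k+1}-u\|_Q^2.$$

Average this over $k$, and take $x=x(\bar v)$ and $v=v^*$, where $v^*$ is given by Lemma 5 for $v_0$. Since $L(x_{k+1},v^*)\ge D(v^*)$, we get

$$\frac12\Delta(\bar v)^2\le\frac1T\Big(\frac{\|v_0-v^*\|^2}\gamma+9\gamma\|x(v_0)-x(\bar v)\|^2\Big).$$

By (5), $\|x(v_0)-x(\bar v)\|^2\le2\alpha^2(\Delta(v_0)^2+\Delta(\bar v)^2)$. Therefore

$$\Delta(\bar v)^2\le\frac{\alpha N}T\big(9\Delta(v_0)^2+6\Delta(\bar v)^2\big),$$

which gives the first assertion. For the second, perform $\lceil2\log_2(1/\varepsilon)\rceil$ cycles, return $x(\bar v)$, and use (5). □

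Thus, for anisotropic denoising, the least number of iterations in which an oblivious method with pointwise dual steps can guarantee $\|x_t-x^*\|\le\Delta(v_0)/3$ is at least $cN/\log^3N$ and at most $O(N)$.

## 5 Convergence rate with adaptive parameters

We now fix $\gamma,\tau>0$ and a matrix $P$ with $A^TA+P/\tau$ invertible, and replace the correction step of (3) by

$$u_{k+1}=\sum_{j=0}^k(\beta_{kj}u_j+\tilde\beta_{kj}\tilde u_j),\qquad\sum_{j=0}^k(\beta_{kj}+\tilde\beta_{kj})=1. \tag{20}$$

This includes long and negative relaxation steps, momentum, and Anderson extrapolation. Coefficients that depend on the problem could encode a single parity, so we use many tiles.

**Lemma 6** *Let $\chi_1,\dots,\chi_d$ be products of disjoint sets of $m$ bits. Let $h_1(z),\dots,h_K(z)\in\mathbb R^d$ have degree at most $t$, where $K\le d$ and $Kt<m$. Then, for some $z$,*

$$\operatorname{dist}^2\big(\chi(z),\operatorname{span}\{h_1(z),\dots,h_K(z)\}\big)\ge d-K.$$

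*Proof* Let $K'$ be the largest dimension of the span over all $z$; the case $K'=0$ is trivial. Choose $K'$ of the vectors that are independent for at least one $z$, and make them the columns of $V(z)$. Put

$$G=\det(V^TV)\,I-V\operatorname{adj}(V^TV)V^T.$$

If $V$ has full column rank, $G$ is $\det(V^TV)$ times the projector onto the orthogonal complement of its range. By continuity in the matrix $V$, we have $G=0$ otherwise.

The entries of $G$ have degree at most $2Kt<2m$, while $\chi_i\chi_j$ has degree $2m$ for $i\ne j$. By (7),

$$\mathbb E[\chi^TG\chi]=\mathbb E[\operatorname{tr}G]=(d-K')\,\mathbb E[\det(V^TV)].$$

Hence, for some $z$ with $\det(V^TV)>0$, the squared distance from $\chi$ to the range of $V$ is at least $d-K'$. By the maximality of $K'$, this range is the whole span. □

**Theorem 3** *There is $c=c(r)>0$ with the following property. Consider either model (1). Fix $\gamma,\tau,P$ as above, any bound $\bar\beta<\infty$, and*

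$$1\le t\le\frac{cN^{1/3}}{\log N}.$$

*There are $b$ and $v_0\in C$ such that $\|A(x_t-x^*)\|>\Delta(v_0)/3$ for every choice of the coefficients in (20) from $[-\bar\beta,\bar\beta]$.*

*Proof* Take $d=10(t+2)$ tiles with $m>t(t+2)$ bits each. By (9), this is possible with $s^2=O(t^2\log^3(2t))$. The tiles fit in the image if $c$ is small enough.

Let $u^\circ=(v^\circ,x^\circ)$. By (14) and Lemma 4, the prediction step maps $u^\circ+\delta\dot u$ to

$$u^\circ+\delta(H\dot u+h)+O(\delta^2),$$

where $H$ and $h$ have degree at most one in $z$. The start has first-order term $\dot u_0=(0,A^{-1}\phi)$.

Put $\xi=H\dot u_0+h-\dot u_0$. Induction using (20) gives $u_t=u^\circ+\delta\dot u_t+O(\delta^2)$, uniformly over the bounded coefficients, with

$$\dot u_t\in\dot u_0+\operatorname{span}\{\xi,H\xi,\dots,H^{t-1}\xi\}.$$

So $JA\dot x_t$ and $\mathbf 1$ lie in the span of $t+2$ vectors of degree at most $t$. These vectors do not depend on the coefficients.

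Choose $z$ by Lemma 6. Together with (10) and (11), it gives

$$\|A(\dot x_t-q)\|\ge\frac\omega2\sqrt{0.9d}-0.1s\sqrt d\ge0.36s\sqrt d$$

for all coefficients. The assertion follows from (15) for small $\delta$. □

In the parameter range of [4], an elementary argument gives order $N$ in the metric used there. It also allows $P$ to depend on the image.

**Theorem 4** *Consider anisotropic denoising with $n\ge6$. There is an image $b$, with a unique saddle point $u^*$, for which the following holds. For all $\gamma,\tau>0$ and symmetric $P$ such that $Q$ in (19) is positive semidefinite, there is $u_0$ with $\|u_0-u^*\|_Q>0$ such that (3), with any sequence $\rho_k\in(0,2)$, satisfies*

$$\|u_t-u^*\|_Q\ge\Big(1-\frac{18t}N\Big)\|u_0-u^*\|_Q\qquad\text{for all }t.$$

*Proof* Take an induced path of $\ell\ge N/4$ pixels that runs back and forth along alternate rows and avoids the last row and column. Let $X$ be $0$ on the path and equal to the color elsewhere, and define $Z$ as before. Put $v^*=\nu(BX)$ and $b=X+B^Tv^*$. Then $u^*=(v^*,X)$ is a saddle point. It is unique because the flat edges contain no cycle.

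The condition $Q\succeq0$ means $P/\tau\succeq\gamma B^TB$. Hence

$$\|(v,x)\|_Q\ge\gamma^{-1/2}\|v+\gamma Bx\|. \tag{21}$$

Suppose that $f,y,a$ satisfy

$$Zf=f,\qquad Za=-ZBy,\qquad y+B^Tf=\gamma B^Ta. \tag{22}$$

For small $\delta$, the point $u_0=u^*+\delta(f,y)$ then has $\delta(a,\gamma B^Ta)\in F(u_0)$. The monotonicity of $F$, together with (19) and (21), gives

$$\|u_0-\tilde u_0\|_Q^2\le\delta\langle(a,\gamma B^Ta),u_0-\tilde u_0\rangle\le\delta\sqrt\gamma\,\|a\|\,\|u_0-\tilde u_0\|_Q.$$

Write $e_k=u_k-\tilde u_k$. As in [4, Lemmas 5 and 6], monotonicity gives $\rho_ke_k^TQ(e_k-e_{k+1})\ge\|e_k-e_{k+1}\|_Q^2$, so $\|e_k\|_Q$ is nonincreasing. Using (21) again, we obtain

$$\|u_t-u_0\|_Q\le2t\kappa\|u_0-u^*\|_Q,\qquad\kappa=\frac{\gamma\|a\|}{\|f+\gamma By\|},$$

provided that the denominator is nonzero. We give two such solutions of (22).

First, let $y$ be an eigenvector of the path Laplacian $B^TZB$ for its smallest positive eigenvalue $\zeta\le\pi^2/\ell^2$. Take $a=-ZBy$ and $f=(\gamma+1/\zeta)a$. Then $Z(f+\gamma By)=a/\zeta$, so $\kappa\le\gamma\zeta$.

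Second, let $a$ be the unit vector of an edge with both endpoints off the path. Take $y=\gamma B^Ta$ and $f=0$. Then $By$ equals $2\gamma$ on this edge, so $\kappa\le1/(2\gamma)$.

One of the two choices has $\kappa\le\sqrt{\zeta/2}\le9/N$. The triangle inequality completes the proof. □

## 6 Connections with existing methods

### 6.1 Uzawa and Bregman methods

Zhang and Zhu [4] identified the following members of (3):

* $P=I-\tau A^TA$ gives the split inexact Uzawa method [6] and, with relaxation, the linearized primal-dual method [20].
* $P=I-\tau A^TA+\tau\gamma B^TB$ gives Bregman operator splitting [6].
* $P=\tau\gamma B^TB$ gives the split Bregman method [5].

In each case, the primal and correction steps are linear, and a saddle point is left unchanged. So these methods are oblivious with $\mu=1$, for any prescribed schedule of parameters, and Theorem 1 applies. The last two solve a linear system over the whole image in every iteration. Nevertheless, they need nearly as many iterations as there are pixels in the worst case.

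The same holds if the linear system is treated by a prescribed number of Gauss–Seidel sweeps or linear multigrid cycles started at $x_k$, in the spirit of [5, 7].

### 6.2 Accelerated methods

Prescribed momentum, anchoring, averaging and restarts preserve Definition 1. For denoising, the fast dual proximal gradient method of Beck and Teboulle [21] satisfies

$$\|x_t-x^*\|=O(\|v_0-v^*\|/t).$$

By (18), no oblivious method with pointwise dual steps improves this bound by more than a factor $O(\log^3(2t))$, for either kind of total variation, as long as $t\le cN/\log^3N$. There is no conflict with the grid-independent bounds of [8], which concern a fixed absolute accuracy.

### 6.3 Dual block methods

For $A=I$, let $B_\Omega$ consist of the rows of $B$ in a set $\Omega$ of at most $\mu$ groups. Maximizing $D$ over these variables, with a proximal term of weight $\epsilon>0$, is a step (6) with the block $B_\Omega B_\Omega^T+\epsilon I$.

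So proximal domain decomposition with a prescribed schedule needs $\Omega(N/(\mu\log^3N))$ rounds of parallel subdomain solves. This remains true when any coarse correction allowed by Definition 1 is added. In particular, such solves along whole rows and columns need $\Omega(n/\log^3n)$ rounds.

### 6.4 Methods outside the frame

Theorem 1 does not cover methods whose linear operations depend on the data, such as Newton methods with exact solves or residual balancing [22]. Nor does it cover maximum flow algorithms [23] or multigrid methods with general nonlinear coarse problems [24]. It shows that any method with a grid-independent linear rate, uniform over images and starting points, must leave the oblivious frame or use dual blocks containing $\Omega(N/\log^3N)$ groups.

## 7 Conclusions

For oblivious primal-dual methods with pointwise dual steps, reducing the error of total variation restoration by a factor of three takes $\Omega(N/\log^3N)$ iterations in the worst case. For anisotropic denoising, the unpreconditioned method with restarts attains this bound up to the logarithm. With a fixed preconditioner, bounded adaptive relaxation does not give a grid-independent linear rate either. We do not know whether the logarithm in Theorem 1 can be removed, whether the exponent $1/3$ in Theorem 3 is sharp, or whether comparable bounds hold for the start $v_0=0$.
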